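\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diam}{diam}

\title{Rigidity of MDP Homomorphisms in Pick-and-Place Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An MDP homomorphism can merge states that no symmetry relates, which is how it compresses a continuous task to a few abstract states. We ask when such merges exist, and determine the minimal homomorphic image of tasks in the pucks world of Biza and Platt, played on the unbounded plane. Arranging three pucks into a connected component has a minimal image with six states. With four or more pucks the task is \emph{rigid}: two states in which the agent holds a puck can be merged only if they are congruent, and the same is true of almost all other states. For five or more point-sized pucks, every bounded goal that permits a stack is rigid, except for building a single tower. The number five cannot be lowered. In these rigid tasks, partition refinement never halts, even with a perfect classifier, although the optimal value function takes only finitely many values.
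\end{abstract}

\section{Introduction}

A robot that rearranges objects faces a continuum of states, yet its decisions often seem to fall into a handful of cases. MDP homomorphisms \cite{ravindran} make this impression precise. They merge states and actions of a Markov Decision Process (MDP) in such a way that rewards and transitions remain well defined.

Some merges come from symmetry: rotating a scene does not change the problem. Others go much further. If the task is to stack identical pucks, then only the heights of the stacks matter, and their positions can be discarded altogether. Planar symmetry removes just three degrees of freedom, so any finite abstraction of a scene with several objects depends on merges of the second kind.

Biza and Platt \cite{biza} learn homomorphisms by refining a partition with the help of a classifier, and test their method in a \emph{pucks world}. It does well on stacking. On connecting three pucks and on building stairs it often runs into its cap on the number of blocks, which they trace to classification errors. This raises a prior question: \emph{what is the abstraction that the algorithm is looking for, and is it finite at all?} We answer this question for pucks on the plane. Our contributions are as follows.

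\medskip\noindent
\textbf{\#1:} We give a criterion for a task to be \emph{rigid}, meaning roughly that its homomorphisms merge only congruent states. With at least four pucks, it suffices that the abstract state reveals whether two pucks lie within distance $b$, for arbitrarily large values of $b$ (Theorem~\ref{thm:criterion}).

\smallskip\noindent
\textbf{\#2:} We find a sharp transition in the component task. With three pucks its minimal image has six states, as does that of the stairs task (Theorem~\ref{thm:finite}). With four or more pucks it is rigid (Theorem~\ref{thm:component}). Both results allow solid pucks that obstruct one another.

\smallskip\noindent
\textbf{\#3:} We show that rigidity does not depend on the details of the goal. For five or more point-sized pucks, every bounded goal that permits a stack is rigid, unless the goal is the single tower (Theorem~\ref{thm:general}). This fails for four pucks.

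\section{Background}

\subsection{MDP homomorphisms}

We consider deterministic MDPs. An action $a\in A_s$ taken in state $s$ yields reward $R(s,a)$ and leads to state $P(s,a)$.

\begin{definition}[\cite{ravindran}]
A \emph{homomorphism} onto an MDP with components $S',A',P',R'$ consists of surjections $f:S\to S'$ and $g_s:A_s\to A'_{f(s)}$ such that
\[
R'(f(s),g_s(a))=R(s,a),\qquad P'(f(s),g_s(a))=f(P(s,a)).
\]
\end{definition}

\begin{definition}
An equivalence relation on states is \emph{stable} if, whenever $s$ and $s'$ are related, each action in $s$ is matched by an action in $s'$ with the same reward and a related next state.
\end{definition}

For every homomorphism, the relation $f(s)=f(s')$ is stable. Conversely, a stable relation defines a homomorphism whose abstract actions are the pairs (reward, class of the next state). The transitive closure of the union of all stable relations is again stable. We denote it by $\sim$ and call related states \emph{equivalent}. Its classes are the states of the \emph{minimal image}. Thus two states can be merged by some homomorphism exactly when they are equivalent.

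\subsection{The pucks world}

Fix a number of pucks $k\ge3$ and a puck diameter $\delta\ge0$. A \emph{configuration} is a finite multiset of points of $\mathbb R^2$, called pucks, any two of which either coincide or are at distance at least $\delta$. An occupied point is a \emph{site}. Two or more pucks at one site form a \emph{stack}, and a configuration without stacks is \emph{flat}. The \emph{distances} of a configuration are those between its pairs of pucks, so $0$ is a distance exactly when there is a stack. Two configurations are \emph{congruent} if an isometry maps one onto the other.

\begin{definition}
A \emph{task} is given by a nonempty set $G$ of $k$-puck configurations, the \emph{goals}, that is closed under congruence. Its states are the $k$-puck configurations outside $G$ (\emph{hand-empty} states), the $(k-1)$-puck configurations (\emph{hand-full} states), and an absorbing terminal state. In a hand-empty state the agent may pick a puck from any site. In a hand-full state it may place a puck at any point that yields a configuration. It may also idle. A placement that produces a goal has reward $1$ and leads to the terminal state. All other rewards are $0$.
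\end{definition}

This is the domain of \cite{biza} without the pixel grid, the edge of the table and the episode time limit. Fix an adjacency distance $r>0$ with $r\ge\delta$. In the \emph{component task}, the goals are the flat configurations that become connected when pucks at distance at most $r$ are joined. In the \emph{three-puck stairs task}, a goal is a stack of two pucks with a third puck at a distance in $(0,r]$.

Let $E_G$ be the set of distances that occur in goals. The task is \emph{bounded} if $E_G$ is bounded, and we then put $D=\max(\delta,\sup E_G)$. Placing a puck farther than $D$ from all others is always allowed and never produces a goal.

\section{Related Work}

Givan et al.\ \cite{givan} minimize finite MDPs by partition refinement. Ravindran \cite{ravindran} developed homomorphisms and showed that groups of symmetries induce them. The relation $\sim$ is the lax bisimulation of Taylor et al.\ \cite{taylor}, and Rezaei-Shoshtari et al.\ \cite{rezaei} treat continuous spaces. Platt et al.\ \cite{platt}, van der Pol et al.\ \cite{pol} and Mazouz et al.\ \cite{mazouz} use homomorphisms to exploit a known symmetry. We prove a converse for manipulation tasks: essentially no other exact reduction exists. We know of no earlier result of this kind. It is well known that continuous systems may lack finite bisimulations \cite{alur}, and that bisimulation can be finer than equality of optimal values \cite{li}. Our theorems identify the coarsest relation itself.

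Beckman and Quarles \cite{bq} proved that a map of the plane into itself that preserves distance one is an isometry. We borrow a strategy from proofs of that theorem, which is to derive further preserved distances from known ones; Totik \cite{totik} does so with the triangle inequality. The theorem does not apply here, because an equivalence of states supplies no map between points. Our matching of picks and placements resembles a pebble game \cite{immerman}, and refinement procedures that are given exact distances are known to identify point clouds \cite{rose}. In our setting the pucks are unlabeled, actions are not counted, and the only observation is a single reward that ends the episode.

Bereg and Dumitrescu \cite{bereg} studied rearranging discs by lifting them, and showed that obstructions can force extra moves. Lemma~\ref{lem:connect} rules this out in the case we need.

\section{Methods}

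We study $\sim$ by finding quantities that it must preserve. A function of the state is \emph{invariant} if it is constant on equivalence classes, and a set of states is invariant if it is a union of classes. Complements and arbitrary unions of invariant sets are invariant. Subsection~\ref{sub:basic} reduces the problem to hand-full states, and Subsection~\ref{sub:detect} obtains geometric invariants by counting moves.

\subsection{Cards and moves}\label{sub:basic}

A \emph{card} of a hand-empty state $X$ is a hand-full state $X-x$ obtained by picking one puck. A \emph{move} is a pick followed by a placement. For a set $U$ of $k$-puck configurations, $d(X,U)$ is the least number of moves that turn $X$ into a member of $U$. Note that $n$ moves leave at least $k-n$ pucks untouched.

\begin{lemma}\label{lem:basic}
In every task:
\begin{enumerate}
\item[(a)] Congruent states are equivalent.
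\item[(b)] The sets of hand-empty, hand-full and terminal states are invariant.
\item[(c)] Two hand-empty states are equivalent if and only if their cards meet the same equivalence classes.
\item[(d)] If $U$ is an invariant set of hand-empty states, then $d(\cdot,U)$ and $d(\cdot,U\cup G)$ are invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
Congruence is stable, which gives (a). From any nonterminal state, the reward can be collected within $2k$ actions by building a goal far away. The least number of actions needed is invariant. It is even for hand-empty states and odd for hand-full states, which gives (b). Consequently picks are matched by picks and placements by placements. This proves (d) and the forward direction of (c). For the converse, merging hand-empty states whose cards meet the same classes keeps $\sim$ stable, and $\sim$ is the coarsest stable relation.
\end{proof}

\begin{definition}
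A task is \emph{rigid} if any two equivalent hand-full states are congruent.
\end{definition}

Rigidity determines the whole minimal image.

\begin{lemma}\label{lem:empty}
In a rigid task with $k\ge4$, two hand-empty states are equivalent if and only if they have the same set of cards up to congruence. A hand-empty state whose $\binom k2$ distances are distinct is equivalent only to congruent states.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:basic}. Let $X\sim X'$, where $X$ has distinct distances. Every triple of pucks lies in a card, so $X$ and $X'$ have the same triangles up to congruence, and $X'$ has distinct distances too. After an isometry, $X=Y+x$ and $X'=Y+x'$. Let $y,z$ be two pucks of $Y$. The copy of the triangle $xyz$ in $X'$ contains $y$ and $z$. Its third vertex is $x'$, since $|xy|$ is not a distance of $Y$. Hence $|x'y|\in\{|xy|,|xz|\}$. Using two choices of $z$ gives $|x'y|=|xy|$ for every $y$, so $X$ and $X'$ are congruent.
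\end{proof}

\subsection{Detecting distances}\label{sub:detect}

\begin{definition}
A bounded set $E\subseteq[0,\infty)$ is \emph{detectable} if the hand-empty states having a distance in $E$ form an invariant set. A number $b>0$ is a \emph{range} if $[0,b)$ or $[0,b]$ is detectable.
\end{definition}

Join two pucks of a configuration when their distance lies in $E$. Let $\alpha_E$ and $\omega_E$ be the sizes of a largest independent set and a largest clique in this graph.

\begin{lemma}\label{lem:graph}
Let $E$ be detectable in a bounded task. Then $\alpha_E$ is invariant on nonterminal states. If $E\supseteq E_G\cup\{0\}$, then so is $\omega_E$.
\end{lemma}

\begin{proof}
Let $U$ be the invariant set of hand-empty states with no distance in $E$. On the way from $X$ to $U$, the untouched pucks form an independent set. Conversely, we reach $U$ by moving all pucks outside a largest independent set far away. Thus $\alpha_E(X)=k-d(X,U)$ is invariant.

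The set $K$ of hand-empty states with $\alpha_E=1$ is therefore invariant. Suppose that $E\supseteq E_G\cup\{0\}$. Members of $K\cup G$ are cliques, so on the way to $K\cup G$ the untouched pucks form a clique. Conversely, take a largest clique and stack all other pucks on one of its sites. This reaches $K$ unless it produces a goal first. Thus $\omega_E(X)=k-d(X,K\cup G)$ is invariant.

For a hand-full state $Y$, let $X$ run over the hand-empty states obtained by one placement. Then $\alpha_E(Y)=\max_X\alpha_E(X)-1$ and $\omega_E(Y)=\min_X\omega_E(X)$, since a remote placement attains both extremes. These quantities are invariant as well.
\end{proof}

\section{Proof of Rigidity}

Throughout this section the task is bounded, $k\ge4$, and there are arbitrarily large ranges. We first show that sending pucks to infinity lets us compare smaller configurations. We then show that this comparison preserves distances exactly, and conclude with the rigidity criterion.

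\begin{definition}
Let $Z$ be a configuration of $j$ pucks, $2\le j\le k$. A sequence of hand-empty states $X_n$ has \emph{core} $Z$ if $X_n=Z_n+W_n$, where $Z_n\to Z$ and the distance from each puck of $W_n$ to every other puck of $X_n$ tends to infinity. Configurations $Z$ and $Z'$ are \emph{partners} if there are sequences $X_n\sim X'_n$ with cores $Z$ and $Z'$.
\end{definition}

Being partners is a symmetric relation. We do not assume that it is transitive.

\begin{lemma}\label{lem:partners}
Let $Z$ and $Z'$ be partners, and let $Z$ have $j$ pucks. Then $Z'$ has $j$ pucks, and:
\begin{enumerate}
\item[(a)] Every subconfiguration of $Z$ with at least two pucks has a partner contained in $Z'$.
\item[(b)] If $j<k$ and $p$ is farther than $D$ from every puck of $Z$, then $Z+p$ has a partner of the form $Z'+p'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any sequences $X_n\sim X'_n$ in which $X_n$ has a core of $j$ pucks. Let $b$ be a range larger than $D$ and than the diameter of the core, with detectable interval $E$. For large $n$, the graph of $X_n$ is a $j$-clique together with isolated vertices. Lemma~\ref{lem:graph} gives
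\[
\omega_E(X'_n)=j,\qquad \alpha_E(X'_n)=k-j+1.
\]
The first equality shows that partners have equal size, and that $X'_n$ contains $j$ pucks whose diameter stays bounded. Let $K_n$ be \emph{any} such choice of $j$ pucks, and take $b$ larger than its diameter. An independent set of size $k-j+1$ must consist of one puck of $K_n$ and all pucks outside it. Each outside puck is thus at distance at least $b-\diam K_n$ from every other puck. Since $b$ can be arbitrarily large,
\begin{equation}\label{eq:core}
\text{if some $j$ pucks of $X'_n$ converge, then their limit is a core of $X'_n$.}
\end{equation}

Now let $X_n=Z_n+W_n$ and $X'_n=Z'_n+W'_n$ witness that $Z$ and $Z'$ are partners. For (a), it suffices to remove one puck $z$ when $j\ge3$. Move the corresponding puck of $X_n$ to distance more than $n+D$ from all others. The new sequence has core $Z-z$. The matching move in $X'_n$ leaves $j-1$ pucks of $Z'_n$ untouched, and along a subsequence they converge to a subconfiguration of $Z'$. By \eqref{eq:core}, applied to the new sequences, this is a partner of $Z-z$.

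For (b), move a puck of $W_n$ to $p$. For large $n$ this is allowed and produces no goal, and the new sequence has core $Z+p$. After the matching move, the other state contains $j+1$ pucks of bounded diameter. At least $j\ge2$ of them were untouched, so for large $n$ none of the untouched ones lies in $W'_n$. The $j+1$ pucks are therefore $Z'_n$ and the puck just placed. The latter converges to some $p'$ along a subsequence, and \eqref{eq:core} applies again.
\end{proof}

Call $c>0$ a \emph{cut} if there are no two-puck partners with lengths $t<c<t'$. Every range is a cut. Otherwise, for large $n$, the state $X_n$ would have a distance below $c$ while all distances of $X'_n$ exceed $c$. In particular, there are arbitrarily large cuts.

\begin{lemma}\label{lem:sums}
If $a,b>D$ are cuts, then so is $a+b$. If also $a<b$, then so is $b-a$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:partners} does not say which side of a triangle corresponds to which side of its partner. We first prove two rules in which a third cut tells the sides apart.

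\emph{Sum rule: if $D<a<c<b$ and $a,c,b$ are cuts, then $a+b$ is a cut.} Suppose that partner pairs have lengths $t<a+b<t'$. Since $b$ is a cut, $t\ge b$. For small $\varepsilon>0$, extend the first pair to a triangle with further sides $a-\varepsilon$ and $b-\varepsilon$. By Lemma~\ref{lem:partners}, the second pair extends to a triangle that has a side of length at most $a$ and a side with length in $[c,b]$. These two sides differ from each other and from the side of length $t'$. Hence $t'\le a+b$, a contradiction.

\emph{Difference rule: if $c<a<b$ are cuts and $c>\max(D,b-a)$, then $b-a$ is a cut.} Suppose that partner pairs have lengths $t<b-a<t'$. For small $\varepsilon>0$, extend the second pair to a collinear triple with distances $t'$, $a-\varepsilon$ and $t'+a-\varepsilon>b$. The first pair then extends to a triangle with a side in $[c,a]$ and a side of length at least $b$. As $t<c$, these are the two new sides. Hence $b\le t+a$, a contradiction.

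Given cuts $a,b>D$, choose cuts $c$ and $m$ with $a+b<c<m$. The sum rule, with intermediate cut $c$, shows that $a+m$, $b+m$ and $a+b+m$ are cuts. The difference rule, again with $c$, gives $a+b=(a+b+m)-m$ and $b-a=(b+m)-(a+m)$.
\end{proof}

So far the cuts could be the multiples of a single number. The fourth puck excludes this.

\begin{lemma}\label{lem:exact}
Partners have the same set of distances.
\end{lemma}

\begin{proof}
Take a cut larger than $D$ as the unit of length. By Lemma~\ref{lem:sums}, all positive integers are cuts. We show that $\theta=\sqrt{271}$ is a cut.

Suppose that partner pairs have lengths $t<\theta<t'$. Then $t\ge16$ and $t'\le17$. Add two pucks to the first pair so that it becomes a diagonal of a parallelogram with sides $10-\varepsilon$ and $20-\varepsilon$. The other diagonal has length $e$, where
\[
e^2=2(10-\varepsilon)^2+2(20-\varepsilon)^2-t^2 .
\]
Since $729<1000-t^2\le744$, we have $27<e<28$ for small $\varepsilon>0$. By Lemma~\ref{lem:partners}(b), the second pair extends to a partner $Z'$ of the parallelogram.

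Color an edge of $Z'$ red if its length is in $[9,10]$, green if it is in $[19,20]$, and blue if it is in $[15,17]\cup[27,28]$. Every triangle of $Z'$ is a partner of a triangle of the parallelogram, which consists of a short side, a long side and a diagonal. Because integers are cuts, every triangle of $Z'$ has one edge of each color. Edges sharing a vertex thus have different colors, so each color consists of two disjoint edges. One blue edge, $xy$, has length $t'$. The other, $pq$, is a partner of the diagonal of length $e$, so $|pq|\ge27$. Euler's quadrilateral identity gives
\[
|xy|^2+|pq|^2=|xp|^2+|py|^2+|yq|^2+|qx|^2-\|x+y-p-q\|^2\le 2\cdot10^2+2\cdot20^2 .
\]
Hence $(t')^2\le1000-729=271$, a contradiction.

By Lemma~\ref{lem:sums}, $|m-n\theta|$ is a cut for all positive integers $m,n$. As $\theta$ is irrational, the cuts are dense in $(0,\infty)$, so partner pairs have equal length. Lemma~\ref{lem:partners}(a), used in both directions, finishes the proof.
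\end{proof}

\begin{theorem}[Rigidity criterion]\label{thm:criterion}
A bounded task with $k\ge4$ and arbitrarily large ranges is rigid.
\end{theorem}

\begin{proof}
Let $Y\sim Y'$ be hand-full states, where $Y$ has $c_i$ pucks at the site $y_i$. Choose a point $p$ whose distances $\ell_i=|py_i|$ are distinct and larger than $D$, $\diam Y$ and $\diam Y'$. Placing a puck at $p$ is matched by a placement at some $p'$, so $Y+p\sim Y'+p'$. Constant sequences show that these two states are partners.

Consider $p$ together with the $c_i$ pucks at $y_i$. By Lemmas~\ref{lem:partners} and~\ref{lem:exact}, the state $Y'+p'$ contains $c_i+1$ pucks whose only nonzero distance is $\ell_i$. Since $\ell_i>\diam Y'$, they consist of $p'$ and $c_i$ pucks at a single site $y'_i$ of $Y'$, with $|p'y'_i|=\ell_i$. The sites $y'_i$ are distinct, and $\sum_i c_i=k-1$, so this accounts for all of $Y'$.

For $i\ne j$, a partner of $\{p,y_i,y_j\}$ in $Y'+p'$ has both $\ell_i$ and $\ell_j$ as distances. It must be $\{p',y'_i,y'_j\}$, and so $|y'_iy'_j|=|y_iy_j|$. The map $y_i\mapsto y'_i$ preserves distances and heights, and therefore extends to a congruence.
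\end{proof}

\section{Tasks in the Pucks World}

We now address three questions:
\begin{enumerate}
\item Do the pucks world tasks used in the experiments of \cite{biza} have finite minimal images?
\item What happens to the component task when we add pucks?
\item How much does the answer depend on the goal?
\end{enumerate}
Subsections~\ref{sub:finite}--\ref{sub:general} take these in order, and Subsection~\ref{sub:discussion} discusses the consequences.

\subsection{Tasks with finite images}\label{sub:finite}

\begin{theorem}\label{thm:finite}
\leavevmode
\begin{enumerate}
\item[(a)] If membership in $G$ depends only on the multiset of heights of the sites, then the minimal image is finite.
\item[(b)] For $k=3$, the minimal images of the component task and the stairs task each have exactly six states.
\item[(c)] For $k=4$, $\delta=0$ and $G=\{X:\diam X\le r\}$, the minimal image has at most eight states.
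\end{enumerate}
\end{theorem}

\begin{proof}
For (a), grouping states by their multisets of heights is stable. For (b) and (c), we label the hand-full states and then label each hand-empty state by the set of labels of its cards. This partition is stable provided that the label of a hand-full state determines whether it can collect the reward and which labels its other placements produce.

(b) Label a pair $\mathsf Y$ if one placement can turn it into a goal, and $\mathsf N$ otherwise. The $\mathsf Y$ pairs have length in $(0,2r]$ for the component task and in $[0,r]$ for stairs. A pair with label $\lambda$ can only produce $\{\lambda\}$ or $\{\mathsf Y,\mathsf N\}$, and we check that both occur.
\begin{itemize}
\item A remote placement produces $\{\mathsf Y,\mathsf N\}$ from $\mathsf Y$, and $\{\mathsf N\}$ from $\mathsf N$.
\item To produce $\{\mathsf Y,\mathsf N\}$ from $\mathsf N$, place at distance $r$ from one puck, directly away from the other (in any direction if they coincide).
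\item To produce $\{\mathsf Y\}$ from $\mathsf Y$ in the component task, place at distance $2r$ from both pucks. For stairs, complete an equilateral triangle, or a stack of three if the pucks coincide.
\end{itemize}
None of these placements yields a goal. We obtain two hand-full classes, three hand-empty classes and the terminal state. They are inequivalent by the definition of the labels and Lemma~\ref{lem:basic}.

(c) Label a triple by $\alpha_{[0,r]}\in\{1,2,3\}$. Labels of cards of one state differ by at most one, and all cards have label $1$ only in a goal. Exactly the triples with label $1$ can collect the reward, and their other placements produce $\{1,2\}$. From label $3$, a remote placement produces $\{3\}$ and stacking produces $\{2,3\}$. From label $2$, a remote placement produces $\{2,3\}$, and stacking on an end of an edge produces $\{1,2\}$.

It remains to produce $\{2\}$ from label $2$. If the graph is an edge and an isolated puck, stack on that puck. If it is a path $u,w,v$, place at distance $r$ from $u$, directly away from $w$. In both cases the new graph has a perfect matching and no triangle, so every card has label $2$. There are $3+4+1$ classes.
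\end{proof}

\subsection{The component task}\label{sub:component}

Here $D=(k-1)r$. We obtain a first detectable set from the number of moves to the goal, and then enlarge it repeatedly.

\begin{lemma}\label{lem:connect}
In the component task, $d(X,G)\le k-2$ if and only if $X$ has a distance in $(0,D]$. In particular, $(0,D]$ is detectable.
\end{lemma}

\begin{proof}
If $k-2$ moves suffice, then two untouched pucks belong to a goal, so their distance is in $(0,D]$. Conversely, let $u,v$ be a closest pair of distinct sites, at distance $t\le D$. Keep one puck at each and call the other $k-2$ pucks \emph{loose}. We move each loose puck once, onto a target point, after which it is no longer loose. We stop early if a goal appears. A puck \emph{blocks} a target if their distance is less than $r$.

The first targets form a \emph{bridge}, which is empty if $t\le r$. Otherwise put $\beta=\lceil t/r\rceil-1\le k-2$. For $0\le i<\beta$, let $w_i$ be the point of the segment $uv$ at distance $ir$ from $u$. Since $r<|w_{\beta-1}v|\le2r$, there is a point $w_\beta$ at distance $r$ from both $w_{\beta-1}$ and $v$. The bridge is $w_1,\dots,w_\beta$.

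The remaining $\tau$ targets form a \emph{tail}. They are spaced $r$ apart on a horizontal ray, beginning at distance $r$ from its origin. We use either the ray going right from a rightmost point among $u$, $v$ and the bridge, or the ray going left from a leftmost one. With either choice, each target is at distance at least $r$ from $u$, $v$ and the other targets, and filling all targets gives a goal. It remains to choose the ray and the order.

If $t>2r$, fill the bridge first. Each bridge point is within $t/2$ of $u$ or $v$, while every other site of $X$ is at distance at least $t$ from both, so nothing blocks it. If $r<t\le2r$, the bridge is a single point. We fill it last, when no other loose puck remains to block it.

At most $\tau+1$ pucks are thus loose when we start the tail. No puck blocks targets on both rays, so we can choose a ray blocked by at most $(\tau+1)/2$ pucks. Let $n$ be the number of unfilled tail targets and $m$ the number of pucks that block any of them. We maintain $2m\le n+1$. A puck blocks at most two targets, so for $n\ge2$ some target has at most one blocker. For $n=1$ this holds because $m\le1$. Move the blocker onto that target. If the target has none, use any of the $m$ blockers, or any loose puck if $m=0$. The inequality is preserved, so the tail can be completed.
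\end{proof}

\begin{lemma}\label{lem:grow}
In the component task with $k\ge4$, if $b\ge D$ and $(0,b]$ is detectable, then $(0,b+2r]$ is detectable.
\end{lemma}

\begin{proof}
Let $C$ be the invariant set of hand-full states that one placement can turn into a goal. In a member of $C$, every puck has another puck within $2r$. Let $K\supseteq C$ be the set of flat hand-full states of diameter at most $b$. It is invariant, being given by $\alpha_{(0,b]}=1$. Define the invariant set
\[
U=\{X:\ X\text{ has a card in }C\text{ and a card in }K\setminus C\}.
\]

All distances of a member $X$ of $U$ lie in $(0,b+2r]$. Indeed, let $X-v\in C$ and $X-u\in K\setminus C$. These cards differ, so $|uv|>0$. Every other pair of pucks lies in one of the two cards and has its distance in $(0,b]$. Some puck $w$ of $X-v$ other than $u$ is within $2r$ of $u$, so $|uv|\le|uw|+|wv|\le2r+b$. It follows that any state with $d(X,U)\le k-2$ has a distance in $(0,b+2r]$.

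Conversely, let $X$ be a state whose closest distinct sites $u,v$ are at distance $t\in(b,b+2r]$. We show that $d(X,U)\le k-2$. Put $\rho=\min(b,t-r)$, so that
\[
\rho>(k-2)r\ge2r,\qquad r\le t-\rho\le2r .
\]
Choose points $z_1,\dots,z_{k-2}$ in order along the circle of radius $\rho$ about $v$, with $z_1$ on the segment $uv$ and $|z_iz_{i+1}|=r$. Each step subtends an angle $2\arcsin(r/2\rho)\le\pi r/(3\rho)$, so the total angle is less than $\pi/3$. The mutual distances of the $z_i$ therefore lie in $[r,\rho]$. Every site of $X$ other than $v$ is at distance at least $t$ from $v$, so all sites are at least $r$ from the circle. We can thus keep one puck at each of $u$ and $v$ and move the others onto the $z_i$. No goal appears, because $t>D$. Call the result $\tilde X$.

The card $\tilde X-u$ is in $K$. It is not in $C$, because $v$ has no other puck within $2r$. For the card $\tilde X-v$, take coordinates with $z_1$ at the origin, $u$ on the positive horizontal axis, and all $z_i$ in the closed upper left quadrant. The closed lower right quadrant contains a point at distance $r$ from both $z_1$ and $u$. This point is at least $r$ from every $z_i$, and placing a puck there gives a goal. Hence $\tilde X-v\in C$ and $\tilde X\in U$.

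In summary, $X$ has a distance in $(0,b+2r]$ if and only if it has a distance in $(0,b]$ or $d(X,U)\le k-2$. Both conditions are invariant.
\end{proof}

\begin{theorem}\label{thm:component}
The component task is rigid for every $k\ge4$ and all $0\le\delta\le r$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:connect} and~\ref{lem:grow}, the set $E_i=(0,D+2ir]$ is detectable for each integer $i\ge0$. A hand-empty state is flat exactly when $\alpha_{E_i}=1$ for some $i$, so $\{0\}$ is detectable. Hence each $E_i\cup\{0\}$ is detectable, and Theorem~\ref{thm:criterion} applies.
\end{proof}

\subsection{General goals}\label{sub:general}

Lemma~\ref{lem:grow} used the meaning of the goal. With five pucks, a pentagon enlarges a detectable set regardless of that meaning.

\begin{lemma}\label{lem:double}
Let $k\ge5$ and $\delta=0$. Suppose that $E\supseteq E_G\cup\{0\}$ is detectable and $b=\sup E>0$. Then $2b$ is a range.
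\end{lemma}

\begin{proof}
Put $q=\lfloor(k-1)/2\rfloor\ge2$. Let $U$ be the set of hand-empty states that have $\alpha_E\le2$ and contain $2q+1$ pucks with no clique larger than $q$. These $2q+1$ pucks are the whole state or one of its cards, so $U$ is invariant by Lemma~\ref{lem:graph}.

Let $E'$ consist of $E$ and all distances of members of $U$. Since $U$ is closed under congruence and pucks do not obstruct one another, a pair whose distance occurs in $U$ can be completed to a member of $U$ in at most $k-2$ moves, unless a goal appears first. Conversely, $k-2$ moves leave a pair untouched. Thus $X$ has a distance in $E'$ if and only if it has a distance in $E$ or $d(X,U\cup G)\le k-2$. This condition is invariant, so it remains to prove $[0,2b)\subseteq E'\subseteq[0,2b]$.

Suppose that $X\in U$ has pucks $u,v$ with $|uv|>2b$. Every puck is farther than $b$ from $u$ or from $v$. The pucks farther than $b$ from $u$ form a clique, because $\alpha_E(X)\le2$, and likewise for $v$. So two cliques cover $X$, and any $2q+1$ pucks contain a clique of size $q+1$. This contradiction shows that $E'\subseteq[0,2b]$.

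Now let $t\in(0,2b)\setminus E$. Choose $\ell\in E$ so close to $b$ that $\ell^2+\ell t>b^2$ and $2\ell^2-t^2/4>b^2$. Then $t<2\ell$. Define positive numbers $h_1,h_2$ by $h_1^2=\ell^2-t^2/4$ and $h_2^2=\ell^2-(t-\ell)^2/4\ge3\ell^2/4$. The pentagon
\[
p_1=(-\tfrac t2,0),\quad p_2=(0,-h_1),\quad p_3=(\tfrac t2,0),\quad p_4=(\tfrac\ell2,h_2),\quad p_5=(-\tfrac\ell2,h_2)
\]
has all sides of length $\ell\in E$. None of its diagonals has length in $E$, because $|p_1p_3|=t$ and
\begin{align*}
|p_1p_4|^2=|p_3p_5|^2&=\ell^2+\ell t>b^2,\\
|p_2p_4|^2=|p_2p_5|^2&=\ell^2/4+(h_1+h_2)^2\ge2\ell^2-t^2/4>b^2 .
\end{align*}
Put $q-1$ pucks at each of $p_1$ and $p_3$, and one at each other vertex. These $2q+1$ pucks have no clique larger than $q$. If $k$ is even, add one more puck at any vertex. Stacked pucks are adjacent and the sites form a five-cycle, so $\alpha_E=2$. The configuration has a distance above $b$ and is therefore not a goal. It belongs to $U$, which shows that $t\in E'$.
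\end{proof}

\begin{theorem}\label{thm:general}
Consider a bounded task with $k\ge5$ and $\delta=0$ in which some goal contains a stack. If every goal is a single stack of $k$ pucks, then the minimal image is finite. Otherwise the task is rigid.
\end{theorem}

\begin{proof}
The first case is Theorem~\ref{thm:finite}(a). In the second, $0\in E_G$ and $D>0$. Without obstructions, $d(X,G)\le k-2$ exactly when $X$ has a distance in $E_G$, so $E_G$ is detectable. Repeated use of Lemma~\ref{lem:double} shows that $2^iD$ is a range for every $i\ge1$, and Theorem~\ref{thm:criterion} applies.
\end{proof}

The theorem covers stairs with three or more steps, and gathering the pucks into a disc of a given radius. It needs no regularity of the set $G$. By Theorem~\ref{thm:finite}(c), it is false for $k=4$.

\subsection{Discussion}\label{sub:discussion}

In our idealization, every pucks world task tested in \cite{biza} has a small minimal image. This agrees with the explanation given there that the excess blocks came from classification errors. With one more puck in the component task, however, no classifier could help.

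\begin{corollary}
Consider a rigid bounded task with $k\ge4$.
\begin{enumerate}
\item[(a)] Partition iteration \cite{givan,ravindran,biza}, run on all transitions with exact state projection, never halts.
\item[(b)] If the state map of a homomorphism takes values in $\mathbb R^N$ and is continuous in the positions of the pucks, then $N\ge2k-3$.
\item[(c)] The optimal discounted value function takes at most $2k+1$ values.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The procedure starts with two state-action blocks, one per reward. Each round groups states by the set of blocks available in them, and then splits blocks by the group of the next state. Every round thus ends with finitely many blocks. A fixed point would give a stable relation with finitely many classes, whereas $\sim$ has uncountably many.

(b) Take a hand-empty state whose distances are distinct and exceed $D$, with one puck at the origin, a second on the positive horizontal axis and a third above that axis. Nearby states in this position form an open subset of $\mathbb R^{2k-3}$, and no two of them are congruent. By Lemma~\ref{lem:empty}, the state map is injective on this set. Invariance of domain gives $N\ge2k-3$.

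(c) The value of a nonterminal state depends only on the number of actions needed to collect the reward, which is at most $2k$.
\end{proof}

Our results have three limits. First, the proofs use unlimited free space. We do not determine the minimal image on a bounded table, and on a finite pixel grid it is of course finite. Second, Theorem~\ref{thm:general} assumes point-sized pucks and a goal that contains a stack; we remove both assumptions only for the component task. Third, Lemma~\ref{lem:empty} characterizes all equivalent hand-empty states by their cards, but we leave open whether two noncongruent states with repeated distances can have the same set of cards.

\section{Conclusion}

We determined the minimal homomorphic images of several tasks in the planar pucks world. Connecting three pucks reduces to six abstract states, while connecting four admits essentially no reduction beyond Euclidean symmetry. From five point-sized pucks on, the single tower is the only bounded goal with a stack that escapes this conclusion. A homomorphism must preserve everything the agent could do, including moves that lead away from the goal, and in these tasks such moves measure every distance in the scene. A compact abstraction for them must therefore be approximate, restrict the agent's actions, or preserve less than the full dynamics.

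\end{document}
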